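# Optimality Determines Every Inequality Between Kernel Sum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $m$ kernels, one can train a hard-margin SVM on each of their $2^m-1$ sums. Meyer and Honorio proved an inequality between the norms of these optimal classifiers. We determine all such inequalities. The attainable tables of squared margins form a convex cone, which we describe exactly. The classical concavity bounds are complete for three kernels, but four kernels require infinitely many linear inequalities. The new inequalities can improve the classical bound on the squared norm of the full sum by a factor of $(1-o(1))m$, which is the largest possible gain. With slack variables and a fixed penalty, every positive table of norms occurs.

## 1 Introduction

Adding kernels is a standard way to combine several representations of a dataset. Multiple kernel learning chooses the weights of the sum [8, 12, 13], and its sparse variants choose which kernels appear [2]. The usual generalization bounds for these methods depend on the norm of the trained classifier.

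For $P\subseteq[m]$, let $q(P)$ be the squared norm of the Support Vector Machine (SVM) trained on the sum of the kernels in $P$. Meyer and Honorio [11] used the Karush–Kuhn–Tucker (KKT) conditions to show that $q(\{1,2\})\le\frac13(q(\{1\})+q(\{2\}))$. By iterating, they obtained $q([m])\le 3m^{-0.58}B^2$ when every base kernel has $q(\{t\})\le B^2$. We ask what else optimality implies: *which tables $(q(P))_P$ can come from a single dataset?*

The strongest existing tool that we know of is concavity. The squared margin $v=1/q$ is a minimum of linear functions of the kernel matrix [1, 12]. It therefore satisfies the packing inequalities of cooperative game theory [6, 15]. These already give $q([m])\le B^2/m$. We treat them as known and use them as our baseline.

Similar questions have been studied for other set functions. The Bayes errors of feature subsets can occur in any monotone order [4]. For logarithms of projected volumes, the classical inequalities generate all linear inequalities [9]. For entropy, new inequalities appear at four variables [17], and infinitely many are needed [10]. Margins also change behavior at four, but they admit an exact description for every $m$. We have found no earlier treatment of this question for margins.

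The closest technical work is Sprumont's theory of population monotonic allocation schemes [16]. Our description relaxes his monotonicity condition to a condition on angles. One auxiliary vector per subset, with constraints on nested pairs, is also used in [9].

**Contributions.** We begin with a characterization and then compare it with the baseline.

- **All inequalities.** We give a necessary and sufficient condition for a full or partial table to occur, with or without a radius bound (Theorem 1). The best bound on an untrained sum is a second-order cone program, and every valid linear inequality has a certificate (Theorem 2). We also characterize the margins of weighted sums (Theorem 3).
- **New inequalities.** Packing is complete for $m\le3$ (Theorem 4). For $m\ge4$, no finite list of linear inequalities in $v$ is complete (Theorem 5). Adding to packing all conditions on a bounded number of sums is not enough either (Theorem 6).
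- **Size of the improvement.** From the same data, the optimal bound on $q([m])$ can beat packing by a factor of $m-O(\sqrt m)$, and never by more than $m$ (Theorem 7). In the worst case, a table allowed by packing is a factor of $\frac12\sqrt m\pm\frac12$ away from an attainable one (Theorem 8).
- **Non-separable data.** For every fixed slack penalty, all positive tables of norms occur (Theorem 9). In particular, the non-separable extension stated in [11] does not hold.

## 2 Preliminaries

Let $\mathcal S=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be a dataset with labels in $\{-1,1\}$. Let $k_1,\dots,k_m$ be kernels with feature maps $\phi_t$ and labeled kernel matrices $[\tilde K_t]_{ij}=y_iy_jk_t(x_i,x_j)$. For nonempty $P\subseteq[m]$, the kernel $k_P=\sum_{t\in P}k_t$ has feature map $\phi_P=(\phi_t)_{t\in P}$ and labeled matrix $\tilde K_P=\sum_{t\in P}\tilde K_t$.

We write $e_t$ for the standard basis of $\mathbb R^m$, $\mathbf 1_P$ for the indicator vector of $P$, and $z(P)=\sum_{t\in P}z_t$. We abbreviate sets such as $\{1,2,3\}$ to $123$.

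### 2.1 Separable SVM

As in [11], the primal and dual problems for $k_P$ are
$$\min_w\ \tfrac12\|w\|^2\ \text{ s.t. }\ y_i\langle w,\phi_P(x_i)\rangle\ge1\ \ \forall i,\qquad\qquad \max_{\alpha\ge0}\ \|\alpha\|_1-\tfrac12\alpha^\top\tilde K_P\alpha .$$
Unless stated otherwise, every base kernel separates the data, so all these problems have solutions $w_P,\alpha_P$. Define
$$q(P)=\alpha_P^\top\tilde K_P\alpha_P=\|w_P\|^2,\qquad v(P)=1/q(P).$$

**Definition 1 (Realizable table).** Let $\mathcal A$ be a family of nonempty subsets of $[m]$. A *table* is a function $v:\mathcal A\to(0,\infty)$. It is *realizable* if some dataset and kernels have squared margin $v(P)$ for all $P\in\mathcal A$. It is *realizable with radius $R$* if, in addition, $k_t(x_i,x_i)\le R^2$ for all $t,i$.

We write $\Gamma(\mathcal A)$ for the set of realizable tables. A table is *full* if $\mathcal A$ contains every nonempty set, and $\Gamma_m$ denotes the realizable full tables.

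We need two standard facts.

**Lemma 1.** *(a) Let $p_P=\alpha_P/\|\alpha_P\|_1$. Every probability vector $p\in\mathbb R^n$ satisfies $p_P^\top\tilde K_Pp\ge v(P)$, with equality at $p=p_P$. Consequently,*
$$v(P)=\min_p\ \sum_{t\in P}p^\top\tilde K_tp.\tag{1}$$
*(b) Let $\psi\ne0$ lie in the convex hull of the vectors $y_i\phi_P(x_i)$. If $\langle\psi,y_i\phi_P(x_i)\rangle\ge\|\psi\|^2$ for all $i$, then $v(P)=\|\psi\|^2$.*

*Proof.* Stationarity and primal feasibility give $\tilde K_P\alpha_P\ge\mathbf 1$. Complementary slackness gives $\|\alpha_P\|_1=q(P)$. This proves the first claim, and Cauchy–Schwarz then gives (1). For (b), the vector $\psi/\|\psi\|^2$ is primal feasible. Any feasible $w$ has $\langle w,\psi\rangle\ge1$, so $\|w\|\ge1/\|\psi\|$. ∎

Our constructions use linear kernels and the label $+1$. Replacing a sample $(x,1)$ by $(-x,-1)$ changes no labeled matrix, so they can equally be written with two classes.

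### 2.2 Non-separable SVM

Given $C>0$, the SVM with $\ell_2$ slack minimizes
$$\tfrac12\|w\|^2+\tfrac C2\sum_{i=1}^n\big(1-y_i\langle w,\phi_P(x_i)\rangle\big)_+^2 .\tag{2}$$
No separability is assumed here. We write $q_C(P)$ for the squared norm of the minimizer. It again equals $\alpha_P^\top\tilde K_P\alpha_P$ for the corresponding dual solution.

### 2.3 Packing Inequalities

Suppose that weights $\lambda_P\ge0$ on the subsets of $Q$ satisfy $\sum_{P\ni t}\lambda_P\le1$ for every $t$. Substituting $p_Q$ into (1) for each $P$ gives the *packing inequality*
$$v(Q)\ge\sum_{P\subseteq Q}\lambda_Pv(P).\tag{3}$$
Full tables satisfying all of these are known as totally balanced games [6]. By linear programming duality, as in the Bondareva–Shapley theorem [15], the packing inequalities for $Q$ hold if and only if there is a vector $z\ge0$ supported on $Q$ with
$$z(P)\ge v(P)\ \ \text{for all }P\subseteq Q,\qquad z(Q)=v(Q).\tag{4}$$

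## 3 Exact SVM Bounds for Sums of Kernels

In this section we reduce each optimal classifier to one number per base kernel. The KKT conditions constrain these numbers, and we show that there are no further constraints.

**Definition 2 (Scheme).** A *scheme* for a table $v$ on $\mathcal A$ consists of vectors $u^P\in\mathbb R^m$ for $P\in\mathcal A$, each positive on $P$ and zero elsewhere, such that
$$\|u^P\|^2=v(P),\qquad \langle u^P,u^Q\rangle\ge v(P)\quad\text{whenever }P\subseteq Q.\tag{5}$$

**Theorem 1.** *A table on $\mathcal A$ is realizable if and only if it has a scheme. Furthermore, it is realizable with radius $R$ if and only if it has a scheme with entries at most $R$ such that*
$$\langle u^P,u^Q\rangle+R\,u^P(P\setminus Q)\ge v(P)\qquad\text{for all }P,Q\in\mathcal A.\tag{6}$$
*In both cases, $|\mathcal A|$ samples and kernels of rank one suffice.*

*Proof.* Take a realization with radius $R$. For every $Q$ and every $t\in[m]$, let
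$$a^Q_t=\sqrt{p_Q^\top\tilde K_tp_Q}.$$
This is the norm of a convex combination of the vectors $y_i\phi_t(x_i)$, so it is at most $R$. It is positive by (1) applied to $\{t\}$. Lemma 1(a) and Cauchy–Schwarz for each $\tilde K_t$ give
$$\sum_{t\in P}(a^P_t)^2=v(P)\le\sum_{t\in P}p_P^\top\tilde K_tp_Q\le\sum_{t\in P}a^P_ta^Q_t .$$
Let $u^P$ equal $a^P$ on $P$ and zero elsewhere. Bounding $a^Q_t$ by $R$ for $t\notin Q$ gives (6). The case $P\subseteq Q$ gives (5).

Conversely, take a scheme with entries at most $R$ that satisfies (6). Use the kernels $k_t(x,x')=x_tx'_t$ on $\mathbb R^m$ and the samples
$$x_Q=u^Q+R\,\mathbf 1_{[m]\setminus Q},\qquad Q\in\mathcal A .$$
All coordinates lie in $(0,R]$, so each base kernel separates the data and has radius at most $R$. Under $k_P$, the feature vector of $x_P$ is $u^P$. Condition (6) says that $\langle u^P,x_Q\rangle\ge\|u^P\|^2$ for every $Q$. By Lemma 1(b), the squared margin is $v(P)$.

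Finally, every scheme satisfies (6) once $R$ is large, because $u^P(P\setminus Q)>0$ whenever $P\not\subseteq Q$. ∎

We call $s^P_t=(u^P_t)^2$ the *share* of kernel $t$ in the sum $P$. In these variables, (5) reads
$$\sum_{t\in P}s^P_t=v(P),\qquad\sum_{t\in P}\sqrt{s^P_ts^Q_t}\ \ge\ \sum_{t\in P}s^P_t\quad(P\subseteq Q).\tag{7}$$
The inequality is automatic for *monotone* shares, meaning that $s^P_t\le s^Q_t$ whenever $P\subseteq Q$. These are Sprumont's schemes [16].

**Corollary 1.** *The set $\Gamma(\mathcal A)$ is a convex cone. Given $v\in\Gamma(\mathcal A)$ and another set $Q$, the infimum and supremum of $v(Q)$ over all realizations are the values of second-order cone programs of size $O(m|\mathcal A|^2)$.*

*Proof.* The geometric mean is concave, homogeneous, and representable by one second-order cone constraint. This gives the first claim. For the second, optimize $\sum_ts^Q_t$ subject to (7) on $\mathcal A\cup\{Q\}$. Allowing zero shares does not change the value, since any feasible point can be mixed with a small multiple of a positive feasible point. ∎

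Thus the best bound on an untrained sum comes from a program whose size does not depend on $n$. Its dual describes every linear inequality.

**Theorem 2.** *The inequality $\sum_Pc_Pv(P)\ge0$ holds on $\Gamma(\mathcal A)$ if and only if there are multipliers $\lambda_{PQ}\ge0$, for $P\subsetneq Q$ in $\mathcal A$, such that each of the $m$ quadratic forms*
$$F_t(f)=\sum_{P\ni t}c_Pf_P^2-\sum_{t\in P\subsetneq Q}\lambda_{PQ}\,f_P(f_Q-f_P)$$
*is positive semidefinite.*

The proof is in Appendix A. A certificate never needs a sum that is absent from the inequality itself.

Next we allow weights. Suppose that $k_{[m]}$ separates the data. The *margin function* maps $\mu\in(0,\infty)^m$ to the squared margin of $\sum_t\mu_tk_t$. Call $V:(0,\infty)^m\to(0,\infty)$ *doubly concave* if it is homogeneous of degree one, it is concave in $\mu$, and $1/V$ is concave in $(1/\mu_1,\dots,1/\mu_m)$.

**Theorem 3.** *Every margin function is doubly concave. Conversely, on any finite set of weight vectors, a doubly concave function agrees exactly with some margin function.*

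The two concavities follow from the usual dual and primal formulations [12, 13]. They parallel the concavity of effective resistance [14]. The new statement is the converse. The proof is in Appendix B.

## 4 Bounds Beyond Packing

We now compare Theorem 1 with the packing inequalities. For three kernels they agree, by an argument of the kind used for three-player games in [16].

**Theorem 4.** *For $m\le3$, a full table is realizable if and only if it satisfies the packing inequalities.*

*Proof.* We construct monotone shares. Take $z$ as in (4) for $Q=[m]$, and let $s^{[m]}=z$ and $s^{\{t\}}_t=v(\{t\})$. For a pair $P=\{i,j\}$ we have $v(\{i\})+v(\{j\})\le v(P)\le z_i+z_j$. Hence $v(P)$ splits into two shares with $v(\{t\})\le s^P_t\le z_t$. ∎

With four kernels, the sets of intermediate size start to constrain each other. For $P\subseteq Q$, define
$$\theta(P,Q)=\theta(Q,P)=\arccos\sqrt{v(P)/v(Q)}.$$

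**Lemma 2.** *Let $P_0,\dots,P_\ell$ be sets such that consecutive sets are nested, in either direction, and $P_0\cap P_\ell=\emptyset$. Every realizable table satisfies*
$$\sum_{i=1}^\ell\theta(P_{i-1},P_i)\ge\frac\pi2 .$$

*Proof.* The inequality in (5) says precisely that the angle between $u^P$ and $u^Q$ is at most $\theta(P,Q)$. The vectors $u^{P_0}$ and $u^{P_\ell}$ are orthogonal. Apply the triangle inequality for angles. ∎

**Theorem 5.** *Let $m\ge4$ and $a,b>0$. The table*
$$v(12)=v(23)=v(34)=1,\qquad v(123)=1+a^2,\qquad v(234)=1+b^2$$
*is realizable if $(1+a)(1+b)>2$, and is not realizable if $(1+a)(1+b)<2$. Furthermore, the closure of $\Gamma_m$ is not polyhedral.*

*Proof.* Apply Lemma 2 to the sequence $12,123,23,234,34$. It gives $\arctan a+\arctan b\ge\pi/4$, which is equivalent to $(1+a)(1+b)\ge2$.

Suppose that this inequality is strict. Choose $0<\beta<\arctan a$ and $0<\beta'<\arctan b$ with $\beta+\beta'=\pi/4$. In the plane spanned by $e_2,e_3$, place vectors of the required lengths at angles
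$$0,\quad\beta,\quad2\beta,\quad2\beta+\beta',\quad\pi/2$$
from $e_2$, in the order of the sequence. Each vector is supported in its set. There are four nested pairs, and each satisfies its angle constraint strictly. Adding a small multiple of $\mathbf 1_P$ to each $u^P$ and restoring its length gives a scheme.

Now consider the pairs $(v(123),v(234))$ arising from $v\in\overline{\Gamma_m}$ with $v(12)=v(23)=v(34)=1$. If $\overline{\Gamma_m}$ were polyhedral, these pairs would form a polyhedron. Monotonicity and Lemma 2 pass to the limit, so they form the set
$$\{(1+a^2,1+b^2):a,b\ge0,\ (1+a)(1+b)\ge2\}.$$
For $0<a<1$, its boundary has slope $-2(1-a)/\big(a(1+a)^3\big)$. This slope is strictly increasing, so the set is not a polyhedron. ∎

As $m$ grows, the inequalities must also involve more sums at once.

**Theorem 6.** *Let $m=2d$ with $d\ge2$. There is a full table that is not realizable, although it satisfies all packing inequalities and any $d-1$ of its entries form a realizable table.*

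The proof applies Lemma 2 to a sliding window and is in Appendix C.

We turn to $q([m])$, the quantity studied in [11]. The next inequality applies when the trained sums overlap heavily, which is where packing is weakest.

**Lemma 3.** *Let $T\subsetneq[m]$, let $r=m-|T|$, and let $Q_j=T\cup\{j\}$ for $j\notin T$. Then*
$$q([m])\le\frac1{r^2}\sum_{j\notin T}q(Q_j)+\frac1r\sum_{j\notin T}\sum_{t\in T}\Big(q(Q_j\setminus\{t\})-q(Q_j)\Big).$$

*Proof.* Take a scheme and let $g^P=u^P/v(P)$. Then $\|g^P\|^2=q(P)$, and $\langle g^P,g^Q\rangle\ge q(Q)$ for $P\subseteq Q$. This gives the usual projection inequality $\|g^P-g^Q\|^2\le q(P)-q(Q)$. Looking only at coordinate $t\in T$, we get
$$(g^{Q_j}_t)^2\le q(Q_j\setminus\{t\})-q(Q_j).$$
Let $\bar g=\frac1r\sum_jg^{Q_j}$. Since $\langle\bar g,g^{[m]}\rangle\ge q([m])$, Cauchy–Schwarz gives $q([m])\le\|\bar g\|^2$. For $j\notin T$, only one term contributes to $\bar g_j$, so $\bar g_j^2\le q(Q_j)/r^2$. For $t\in T$, Jensen's inequality gives $\bar g_t^2\le\frac1r\sum_j(g^{Q_j}_t)^2$. Summing over coordinates proves the claim. ∎

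Taking $T=\emptyset$ recovers the bound $B^2/m$. In general, overlapping sums count as if they were disjoint, provided that deleting a shared kernel costs little.

To measure the gain, suppose that $\mathcal A$ contains all singletons but not $[m]$, and let $v\in\Gamma(\mathcal A)$. Let $U_{\rm pack}$ be the least upper bound on $q([m])$ given by (3) with weights on $\mathcal A$. Let $U_{\rm opt}$ be the supremum of $q([m])$ over all realizations of $v$, which Corollary 1 computes.

**Theorem 7.** *We always have $U_{\rm opt}\le U_{\rm pack}\le m\,U_{\rm opt}$. Furthermore, for $m\ge4$,*
$$\sup_{\mathcal A,\,v}\ \frac{U_{\rm pack}}{U_{\rm opt}}\ \ge\ m-2\sqrt m .$$

The proof is in Appendix D. The Rademacher bound for kernel sums in [11] has the form $\frac1n\sqrt{U\operatorname{Tr}\tilde K_{[m]}}$, where $U$ bounds $q([m])$. Using $U_{\rm opt}$ in place of $U_{\rm pack}$ can therefore reduce it by a factor of $(1-o(1))\sqrt m$.

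Lemma 3 uses small differences between entries. One might therefore expect packing to be complete up to constant factors. Let $\kappa(m)$ be the infimum of all $\kappa$ with the following property: for every full table $v$ that satisfies packing, some $v'\in\Gamma_m$ has $v\le v'\le\kappa v$.

**Theorem 8.** *For every $m\ge1$,*
$$\frac{\sqrt m-1}2\le\kappa(m)\le\frac{\sqrt m+1}2 .$$

Hence the new constraints persist even when margins are known only roughly. The proof is in Appendix E.

## 5 Non-separable Data

With slack variables and a fixed penalty, the norms of different sums are unrelated.

**Theorem 9.** *Fix $C>0$ and a number $q^*(P)>0$ for each nonempty $P\subseteq[m]$. There are a dataset and $m$ linear kernels with $q_C(P)=q^*(P)$ for every $P$. Furthermore, for $m=2$, the value $q_C(12)$ is unbounded even subject to $k_t(x_i,x_i)\le1$ and $q_C(\{t\})\le16$ for $t=1,2$.*

The proof builds, for each set $T$, a dataset on which only the sum $T$ has a large norm. It is in Appendix F.

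Theorem 6 of [11] states that $q_C(12)\le\frac13(q_C(\{1\})+q_C(\{2\}))$ when $C=\frac12$. A single sample with $k_1=k_2=1$ already violates this, since $q_C(\{t\})=\frac19$ and $q_C(12)=\frac18$. The dual used there contains $-\frac12\|\xi\|^2$, where the Lagrangian of (2) gives $-\frac C2\|\xi\|^2$. That dual belongs to the penalty $C^2$, so Theorem 9 covers either reading.

The separable theory returns if the sum $P$ is trained with penalty $C/|P|$. Its dual is then the hard-margin dual for $\sum_{t\in P}(\tilde K_t+I/C)$. Hence the table $P\mapsto1/\|\alpha_P\|_1$ lies in $\Gamma_m$, and $\alpha_P^\top\tilde K_P\alpha_P\le\|\alpha_P\|_1$.

## 6 Example

We illustrate Theorem 5 on a dataset that can be checked by hand. Take $k_t(x,x')=x_tx'_t$, a parameter $0<\varepsilon\le\frac12$, and two positive samples
$$x_1=(\varepsilon,\ 1,\ \tfrac12,\ 1/\varepsilon),\qquad x_2=(1/\varepsilon,\ \tfrac13,\ 1,\ \varepsilon).$$
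Lemma 1(b) applies with the following points $\psi$.

| $P$ | $12$ | $123$ | $23$ | $234$ | $34$ |
|---|---|---|---|---|---|
| $\psi$ | $(\varepsilon,1)$ | $(\varepsilon,1,\frac12)$ | $(\frac35,\frac45)$ | $(\frac13,1,\varepsilon)$ | $(1,\varepsilon)$ |
| $v(P)$ | $1+\varepsilon^2$ | $\frac54+\varepsilon^2$ | $1$ | $\frac{10}9+\varepsilon^2$ | $1+\varepsilon^2$ |

Let $\varepsilon\to0$ and hide the entry for $234$. From the other four entries, packing gives only $v(234)\ge1$. Lemma 2 gives $v(234)\ge\frac{10}9$, which is the true value.

## 7 Conclusion

Several questions remain. Theorem 1 handles the radius exactly, but the extremal tables in Theorems 7 and 8 place no bound on it. We do not know the size of either gap as a function of $BR$.

Our realizations also use up to $2^m-1$ samples. It would be useful to describe the tables that occur when $n$ is polynomial in $m$.

Finally, Corollary 1 gives the strongest pruning rule available to a search over kernel subsets that sees only the margins of trained sums. We have not tested how much it prunes on real data.

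## A Proof of Linear Certificates (Theorem 2)

For any vectors $u^P$ supported on $P$, we have the identity
$$\sum_{t=1}^mF_t\big((u^P_t)_{P\ni t}\big)=\sum_Pc_P\|u^P\|^2-\sum_{P\subsetneq Q}\lambda_{PQ}\big(\langle u^P,u^Q\rangle-\|u^P\|^2\big).\tag{8}$$
If the forms are positive semidefinite, substituting a scheme gives $\sum_Pc_Pv(P)\ge0$.

Conversely, suppose that the inequality is valid. Minimize $\sum_Pc_P\sum_ts^P_t$ over positive shares, subject to the inequalities in (7) for $P\subsetneq Q$. This is a convex program. By Theorem 1 and homogeneity, its value is $0$. The shares $s^P_t=|P|^2$ satisfy every constraint strictly.

A convex program with finite value and a strictly feasible point has an attained dual optimum of the same value [3, Section 5.2.3]. Hence there is $\lambda\ge0$ for which the Lagrangian (8) is nonnegative at all positive shares.

The forms $F_t$ have disjoint sets of variables. Sending the other variables to zero shows that each $F_t$ is nonnegative on the positive orthant, and thus on its closure. All cross terms of $F_t$ have nonpositive coefficients. Therefore $F_t(f)\ge F_t(|f|)\ge0$ for every real $f$. ∎

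## B Proof of Weighted Sums (Theorem 3)

Let $v(\mu)$ be a margin function. Equation (1) and a rescaling of the primal variables give
$$v(\mu)=\min_p\sum_t\mu_t\,p^\top\tilde K_tp,\qquad\frac1{v(\mu)}=\min\Big\{\sum_t\frac{\|w_t\|^2}{\mu_t}:\ y_i\sum_t\langle w_t,\phi_t(x_i)\rangle\ge1\ \ \forall i\Big\}.\tag{9}$$
These are minima of linear functions of $\mu$ and of $(1/\mu_t)_t$, respectively. So $v$ is doubly concave.

Now let $V$ be doubly concave, and let $\mathcal M$ be a finite set of weight vectors. For each $\mu\in\mathcal M$, take supergradients $a^\mu$ and $b^\mu$ of the two concave functions at the corresponding points. By homogeneity, for all $\nu\in(0,\infty)^m$,
$$\sum_ta^\mu_t\nu_t\ge V(\nu),\qquad\sum_t\frac{b^\mu_t}{\nu_t}\ge\frac1{V(\nu)},$$
with equality at $\nu=\mu$. Since $V>0$, both vectors are nonnegative.

Fix $\mu,\mu'\in\mathcal M$ and write $a=a^{\mu'}$ and $b=b^\mu$. Multiplying the two inequalities gives $(\sum_ta_t\nu_t)(\sum_tb_t/\nu_t)\ge1$. At $\nu_t=\sqrt{(b_t+\varepsilon)/(a_t+\varepsilon)}$, each factor is at most $\sum_t\sqrt{(a_t+\varepsilon)(b_t+\varepsilon)}$. Letting $\varepsilon\to0$, we obtain
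$$\sum_t\sqrt{a^{\mu'}_tb^\mu_t}\ge1.\tag{10}$$

Use the kernels $k_t(x,x')=x_tx'_t$ and the positive samples $x_\mu=\big(\sqrt{a^\mu_t}\big)_t$ for $\mu\in\mathcal M$. By (10), the choice $w_t=\sqrt{b^\mu_t}$ is feasible in (9). So $k_{[m]}$ separates the data, and $1/v(\mu)\le1/V(\mu)$. Concentrating $p$ on $x_\mu$ in (9) gives $v(\mu)\le V(\mu)$. Hence $v=V$ on $\mathcal M$. ∎

## C Proof of Many Sums (Theorem 6)

Define the windows $W_i=\{i+1,\dots,i+d\}$ for $0\le i\le d$. Let $E_i=W_{i-1}\cup W_i$ for $1\le i\le d$. Call the sets $W_i$ and $E_i$ *special*, and let $H=\{d,d+1\}$. Define $v(P)=v_0(P)+\varepsilon|P|$, where
$$v_0(P)=\begin{cases}0&\text{if $P$ contains no window,}\\1&\text{if $P$ is special,}\\|P\cap H|&\text{otherwise.}\end{cases}$$

*The table is not realizable.* The sequence $W_0,E_1,W_1,\dots,E_d,W_d$ has disjoint endpoints. Each of its $2d$ angles tends to zero with $\varepsilon$. For small $\varepsilon$, this contradicts Lemma 2.

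*Omitting any $E_j$ makes it realizable.* We first assign shares for $v_0$. Sets containing no window receive $0$. Special sets with index $i<j$ receive $e_d$, and the remaining special sets receive $e_{d+1}$. All other sets receive $\mathbf 1_{P\cap H}$. Each vector is supported in its set and is at most $\mathbf 1_{P\cap H}$.

To check monotonicity, it therefore suffices to consider $P\subsetneq Q$ where $Q$ is special and $P$ contains a window. This forces $Q=E_i$ with $i\ne j$, and $P\in\{W_{i-1},W_i\}$. These three sets receive the same vector. Adding $\varepsilon\mathbf 1_P$ gives positive monotone shares for $v$. Any $d-1$ entries omit some $E_j$, so they are realizable.

*Packing holds.* A proper subset $Q$ of $[m]$ cannot contain both $E_1$ and $E_d$. Its packing inequalities thus involve only a realizable subtable. For $Q=[m]$, which is not special, the vector $z=\mathbf 1_H+\varepsilon\mathbf 1_{[m]}$ satisfies (4). ∎

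## D Proof of the Optimal Gain (Theorem 7)

Packing is valid, so $U_{\rm opt}\le U_{\rm pack}$. Let $v_{\max}=\max_{P\in\mathcal A}v(P)$. Then $U_{\rm pack}\le1/v_{\max}$. Any scheme on $\mathcal A$ extends by $u^{[m]}=\sqrt{v_{\max}}\,\mathbf 1_{[m]}$, because this vector dominates every $u^P$. Theorem 1 then gives $U_{\rm opt}\ge1/(mv_{\max})\ge U_{\rm pack}/m$.

For the lower bound, let $|T|=d=\lceil\sqrt m\,\rceil$ and $r=m-d$. Both $d$ and $r$ are at least $2$. Let $\mathcal A$ consist of the singletons and the sets $Q_j$ and $Q_j\setminus\{t\}$ from Lemma 3.

Fix $0<\varepsilon<1$. Give each singleton the share $\varepsilon$. Every other $P\in\mathcal A$ has a unique element $j\notin T$, and we give it the shares $e_j+\varepsilon\mathbf 1_{P\cap T}$. These shares are positive and monotone. They realize
$$v(\{t\})=\varepsilon,\qquad v(Q_j)=1+d\varepsilon,\qquad v(Q_j\setminus\{t\})=1+(d-1)\varepsilon .$$
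Here $q(Q_j)\le1$ and $q(Q_j\setminus\{t\})-q(Q_j)\le\varepsilon$. Lemma 3 gives $U_{\rm opt}\le1/r+d\varepsilon$.

The vector $z=\mathbf 1_T/(d-1)+\varepsilon\mathbf 1_{[m]}$ has $z(P)\ge v(P)$ on $\mathcal A$. Every packing therefore satisfies
$$\sum_P\lambda_Pv(P)\le z([m])=\frac d{d-1}+m\varepsilon .$$
Letting $\varepsilon\to0$, the supremum of $U_{\rm pack}/U_{\rm opt}$ is at least
$$\frac{(m-d)(d-1)}d=m+1-d-\frac md\ge m-2\sqrt m.\qquad∎$$

## E Proof of the Approximation Factor (Theorem 8)

*Upper bound.* Let $v$ satisfy packing. For each $Q$, let $D_Q$ be the set of vectors $u$ supported on $Q$ with
$$u(P)\ge\sqrt{|P|\,v(P)}\qquad\text{for all nonempty }P\subseteq Q .$$
This set is nonempty, closed and convex. Let $u^Q$ be its point of least norm, and let $v'(Q)=\|u^Q\|^2$.

The singleton constraints make $u^Q$ positive on $Q$. For $P\subseteq Q$, the restriction of $u^Q$ to $P$ lies in $D_P$. Optimality of $u^P$ gives $\langle u^P,u^Q\rangle\ge\|u^P\|^2$. So we have a scheme, and $v'\in\Gamma_m$. Cauchy–Schwarz gives $v'(Q)\ge u^Q(Q)^2/|Q|\ge v(Q)$.

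To bound $v'(Q)$ from above, take $z$ from (4) and set
$$u=\tfrac12\big(\tau\mathbf 1_Q+z/\tau\big),\qquad\tau=\sqrt{v(Q)}\,|Q|^{-1/4}.$$
The AM–GM inequality gives $u(P)\ge\sqrt{|P|\,z(P)}$, so $u\in D_Q$. Since $\|z\|\le z(Q)=v(Q)$,
$$v'(Q)\le\|u\|^2\le\frac14\Big(\tau^2|Q|+2v(Q)+\frac{v(Q)^2}{\tau^2}\Big)=\frac{\sqrt{|Q|}+1}2\,v(Q).$$

*Lower bound.* The claim is trivial for $m<4$. Otherwise we average over a symmetric instance, as is done for monotone cost shares in [5]. Let $d=\lfloor\sqrt m\rfloor$, take disjoint groups $G_1,\dots,G_d$ of size $d$, and define
$$v(P)=\min_j|P\cap G_j|+\varepsilon|P|.$$
This is a minimum of nonnegative additive functions, so it satisfies (4) for every $Q$. Suppose that $v'\in\Gamma_m$ and $v\le v'\le\kappa v$.

Consider the permutations of $[m]$ that map groups to groups and fix all other elements. They preserve $v$. Average the shares of a scheme for $v'$ over these permutations. By convexity of (7), the result is again a scheme, and its table still lies between $v$ and $\kappa v$. We may thus assume that the scheme is invariant.

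Let $P$ contain one element of each group and nothing else. Let $Q=P\cup G_2\cup\dots\cup G_d$. By invariance, $u^P=\sqrt{v'(P)/d}\;\mathbf 1_P$. Also, $u^Q$ takes some value $a$ on the single element of $Q\cap G_1$, and a common value $b$ on its other $d(d-1)$ elements.

Condition (5) and $v'(P)\ge1$ give $a+(d-1)b\ge\sqrt d$. By Cauchy–Schwarz,
$$d\le\big(a^2+d(d-1)b^2\big)\Big(1+\frac{d-1}d\Big)\le2v'(Q)\le2\kappa(1+\varepsilon m).$$
Letting $\varepsilon\to0$ gives $\kappa(m)\ge d/2\ge(\sqrt m-1)/2$. ∎

## F Proof of Non-separable Tables (Theorem 9)

Choose an integer $N$ such that $c=CN$ exceeds $4\max_Pq^*(P)$. Let $M>0$ be a parameter.

*One block.* Fix a nonempty set $T$ of size $d$, and a number $a\in[0,1/(d\sqrt c)]$. Use the kernels $k_t(x,x')=x_tx'_t$ and $N$ copies of each positive sample
$$x_j=a\mathbf 1_T+M\big(e_j-\tfrac1d\mathbf 1_T\big)+M\mathbf 1_{[m]\setminus T},\qquad j\in T.$$
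The solution $w$ for the sum $P$ minimizes
$$J(w)=\|w\|^2+c\sum_{j\in T}(1-\langle w,x_j\rangle)_+^2$$
over vectors supported on $P$. By strong convexity, it is unique and continuous in $a$. There are three cases.

1. *$P=T$.* By symmetry, $w=b\mathbf 1_T$. Minimizing over $b$ gives $b=cda/(1+cd^2a^2)$. So $\|w\|^2=0$ at $a=0$, and $\|w\|^2=cd/4$ at $a=1/(d\sqrt c)$.

2. *$P\not\subseteq T$.* For $t\in P\setminus T$, the vector $e_t/M$ has zero loss. Hence $\|w\|^2\le1/M^2$.

3. *$P\subsetneq T$.* From $J(w)\le J(0)=cd$ we get $\|w\|\le\sqrt{cd}$ and $\langle w,x_j\rangle\ge1-\sqrt d$. The first bound gives $a\,w(T)\le1$. Hence each of the $d$ numbers $M(w_j-w(T)/d)$, for $j\in T$, is at least $-\sqrt d$. They sum to zero, so any two differ by at most $d^{3/2}$. Some $j\in T\setminus P$ has $w_j=0$. Thus every $|w_j|\le d^{3/2}/M$, and $\|w\|^2\le d^4/M^2$.

*All blocks.* Take one block for each $T$, with its own parameter $a_T$. Place the blocks in mutually orthogonal copies of $\mathbb R^m$. Let $k_t$ be the linear kernel on the $t$-th coordinates of all copies. Problem (2) separates over blocks, so their squared norms add.

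Choose $M$ with $2^mm^4/M^2<\min_Pq^*(P)$. Whatever the other parameters are, $q_C(P)<q^*(P)$ when $a_P$ is at its lower endpoint. Likewise, $q_C(P)\ge c/4>q^*(P)$ when $a_P$ is at its upper endpoint.

The Poincaré–Miranda theorem [7] states that a continuous map from a box in $\mathbb R^L$ to $\mathbb R^L$ has a zero if each component is nonpositive on the corresponding lower face and nonnegative on the corresponding upper face. Applying it to $(a_T)_T\mapsto(q_C(P)-q^*(P))_P$ proves the first claim.

For the second claim, use the single block $T=\{1,2\}$ with $M=1$, $c\ge1$ and $a=1/(2\sqrt c)$. All coordinates lie in $[-1,1]$. Case 3 gives $q_C(\{t\})\le16$. Case 1 gives $q_C(12)=CN/2$, which is unbounded in $N$. ∎
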